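# Lossless Label Compression on Tree- and DAG-Structured Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

Label hierarchies often contain thousands of nodes. A convenient way to learn on them is to project the label vector to a few dimensions, train one regressor per dimension, map the predictions back linearly, and search for the best multi-label that respects the hierarchy. In this paper, we ask how many regressors are needed before perfect regression implies perfect prediction. Suppose that an instance has at most $L$ of the $N$ labels, and that at most $k$ of its labels are most specific. Up to logarithmic factors, the worst-case answer is $k^2$ on trees, $kL$ on DAGs in which a label requires all its parents, and $L^2$ on DAGs in which one parent suffices. For DAGs with at most two parents per node, $k\ge3$ and $k\log N\le L\le N^{1/3}$, we obtain the exact orders $\Theta(kL\log N)$ and $\Theta(L^2)$. Without a bound on $L$, the gap between trees and DAGs is exponential. Three most specific labels can be handled by $O(\log N)$ regressors on every tree, but require $\Omega(N)$ on some DAGs of depth two.

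## 1. Introduction

In text categorization (Rousu et al., 2006) and gene function prediction (Vens et al., 2008), each instance carries several labels from a large taxonomy. Training one model per label is costly. Label compression methods therefore replace the $N$-dimensional label vector by $m\ll N$ linear measurements, and train only $m$ regressors.

These methods differ in how the labels are recovered. The first kind uses a sparse recovery algorithm. With $L$ labels per instance, $O(L\log N)$ measurements then suffice (Hsu et al., 2009), and $O(L)$ suffice for rooted subtrees of a binary tree (Baraniuk et al., 2010). The second kind applies a single linear map and rounds the resulting scores (Tai & Lin, 2012).

Bi & Kwok (2011) brought the second approach to hierarchies. They replace rounding by a search for the consistent multi-label of highest score. They treat trees, and also directed acyclic graphs (DAGs), where a label may require all its parents (AND) or only one (OR). Their experiments use 50 regressors for up to about 4,000 labels. However, they do not analyze how many regressors are necessary, or whether the hierarchy reduces this number.

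The corresponding question for unstructured labels has recently been studied. Garg et al. (2026) show that linear encoding and linear readout of $L$-sparse vectors is possible in dimension $O(L^2\log N)$. For large $N$, they also show that $\Omega(L^2\log(N/L)/\log L)$ dimensions are needed. Wang et al. (2026) obtain the same upper bound for top-$L$ retrieval. If the code of a label set need not be linear in its indicator vector, about $2L$ dimensions suffice (Grivas et al., 2024; Wang et al., 2026). For hierarchies, Gokhale et al. (2026) study embeddings of the reachability relation between pairs of nodes. None of these results determines the cost of linear compression with a hierarchical decoder. Such a decoder receives only consistent multi-labels, and it can succeed even when many individual scores are wrong.

In this paper, we determine this cost for all three types of hierarchy. It depends on $L$ and also on the number $k$ of most specific labels of an instance. This can be much smaller than $L$, since annotating one node implies a whole path of ancestors. Table 1 summarizes the results.

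*Table 1.* Worst-case number of regressors over hierarchies with at most $N$ nodes and at most two parents per node, for $k\ge3$ and $k\log N\le L\le N^{1/3}$.

| hierarchy | necessary | sufficient | sufficient when decoding by the transpose |
|---|---|---|---|
| tree | $\Omega(k^2\log N/\log k)$ | $O(k^2\log N)$ | $O(k^2\log^2N)$ |
| DAG, AND | $\Omega(kL\log N)$ | $O(kL\log N)$ | $O(kL\log N)$ |
| DAG, OR | $\Omega(L^2)$ | $O(L^2)$ | $O(L^2)$ |

On trees, the dependence on $L$ disappears, and the remaining factor of $\log k$ corresponds to the gap in the unstructured bounds. The DAG bounds have no such gap. Their upper halves follow from standard concentration arguments, and the main contribution is the pair of matching lower bounds.

Section 2 reviews the prediction scheme. Section 3 constructs the projections, Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the appendix.

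## 2. Kernel Dependency Estimation on Hierarchies

A *hierarchy* is a DAG with $N\ge2$ nodes, called labels, all reachable from a root $0$. A *multi-label* is a set of labels containing the root, and we identify it with its indicator vector. For a vector $w$ and a set $U$, we write $w(U)=\sum_{a\in U}w_a$. All logarithms written $\log$ are to base 2.

**Definition 2.1** (Consistency)**.** *A multi-label $y$ is AND-consistent if it contains every parent of each of its members. It is OR-consistent if it contains at least one parent of each of its non-root members.*

The two notions agree on trees.

**Definition 2.2** (Tips)**.** *A tip, or most specific label, of $y$ is a member with no child in $y$. The family $\mathcal Y_{k,L}$ consists of the consistent multi-labels with at most $L$ members and at most $k$ tips.*

The scheme of Bi & Kwok (2011), an instance of kernel dependency estimation (Weston et al., 2003), has three steps.

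1. Projection: The multi-label $y$ is encoded as $Py$, where $P\in\mathbb R^{m\times N}$.
2. Learning: The $m$ regressors produce an estimate $\hat z$ of $Py$.
3. Prediction: The scores $w=D\hat z$ are computed, where $D\in\mathbb R^{N\times m}$. Given the true number of labels, one then solves

$$\max_\psi\ \langle w,\psi\rangle\quad\text{s.t.}\quad \psi\text{ is a consistent multi-label},\ \ |\psi|=|y|.\tag{1}$$

They obtain $P$ by kernel PCA and set $D=P^T$. We allow any $P$, and consider both general $D$ and $D=P^T$. As $y_0=1$, a bias in the scores costs only one more row of $P$.

**Definition 2.3** (Lossless compression)**.** *The pair $(P,D)$ is lossless on a family $\mathcal Y$ if every $y\in\mathcal Y$ is the unique solution of (1) with $w=DPy$. The smallest possible number of rows of $P$ is denoted by $m(\mathcal Y)$, or by $m_T(\mathcal Y)$ if $D=P^T$ is required.*

Clearly, $m(\mathcal Y)\le m_T(\mathcal Y)$.

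Bi and Kwok work with a relaxation of (1), in which $\psi$ is fractional and has total mass at most $|y|$. All our bounds also hold for this relaxation. For the lower bounds, a binary unique optimum of the relaxation is also the unique optimum of (1). For the upper bounds, our constructions make $y$ the unique best consistent multi-label of *any* size. This suffices because a feasible fractional $\psi$ is an average of its level sets, which are consistent.

We assume exact optimization because their greedy solver for DAGs need not be optimal, contrary to their Theorem 1. For example, take the edges $0\to a'\to a\to c$, $0\to b\to c$ and $b\to d$. Let $w_a=1$, $w_c=9$, $w_d=8$, let all other scores be zero, and let the budget be 3. Their AND algorithm merges $c$ with $b$, and then absorbs $d$, $a$ and $a'$. Its output has value $36/5$, whereas $\{0,b,d\}$ has value 8.

## 3. Proposed Projections

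### 3.1. Projection along Chains

A random projection adds one vector for each label of $y$, and every vector interferes with the others. However, if $y$ always meets a sequence of labels in a prefix, only the end of that prefix has to be recorded. Telescoping columns achieve this with a linear map.

**Definition 3.1** (Chain partition)**.** *A chain partition divides the non-root labels into sequences, called chains, such that every consistent multi-label meets each chain in a possibly empty prefix.*

Single labels always form a chain partition. Suppose that every $y\in\mathcal Y$ meets at most $r\ge1$ chains. The projection is shown in Algorithm 1.

---

**Algorithm 1** Projection along chains.

1. Set $m'=\lceil32r\ln(4N|\mathcal Y|)\rceil$ and $\alpha=\sqrt{2r}$.
2. For each non-root label $a$, independently draw $u_a$ uniformly from $\{\pm1/\sqrt{m'}\}^{m'}$. Set $\tilde u_a=(u_a,-1/(2\alpha))$.
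3. Set the root column of $P$ to $(0,\dots,0,\alpha)$.
4. Set column $a$ to $\tilde u_a$ if $a$ starts its chain, and to $\tilde u_a-\tilde u_b$ if $b$ immediately precedes $a$ in its chain.

---

The following theorem shows that this projection is lossless, and that it tolerates a constant regression error.

**Theorem 1.** *With probability at least $1/2$, the matrix $P$ of Algorithm 1 has the following property. For every $y\in\mathcal Y$ and every $\hat z$ with $\|\hat z-Py\|_2\le1/9$, the multi-label $y$ uniquely maximizes $\langle P^T\hat z,\psi\rangle$ over all consistent $\psi$. In particular, $m_T(\mathcal Y)=O(r\log(N|\mathcal Y|))$.*

The proof also shows that $y$ is found by choosing the prefix of highest score in each chain. Thus, no DAG solver is needed, and $|y|$ need not be known.

### 3.2. Projection on Tree Hierarchies

On a tree, we use the heavy-path decomposition (Sleator & Tarjan, 1983). A multi-label with $k$ tips meets only $O(k\log N)$ of its paths, however many labels it has. With a general decoding matrix, we can save a logarithm by detecting only the tips, and giving them scores large enough to pay for their ancestors. This second construction uses exponentially large weights.

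**Theorem 2.** *On a tree with $N$ nodes and $W$ leaves, for all $k$ and $L$,*
$$m_T(\mathcal Y_{k,L})\le\min\{2W,\ O(k^2\log^2N)\},\qquad m(\mathcal Y_{k,L})=O(k^2\log N).$$

### 3.3. Projection on DAG Hierarchies

#### 3.3.1. DAG with the AND Property

An AND-consistent multi-label is still determined by its tips, so the family remains small. However, each additional parent can force it to meet more chains. Define the *excess* of $y$ as $\sum_{a\in y\setminus\{0\}}(|\mathrm{pa}(a)|-1)$, where $\mathrm{pa}(a)$ is the set of parents of $a$.

**Theorem 3.** *On every AND hierarchy, $m_T(\mathcal Y_{k,L})=O(kL\log N)$. For the subfamily with excess at most $c$, we have $m_T=O(k(k+c)\log^2N)$.*

#### 3.3.2. DAG with the OR Property

Here the tips no longer determine the multi-label, and the routes leading to them must also be encoded.

**Theorem 4.** *On every OR hierarchy, $m_T(\mathcal Y_{k,L})=O(L^2\log N)$. If each node has at most two parents, then $m_T(\mathcal Y_{k,L})=O(L^2+kL\log N)$.*

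## 4. Lower Bounds

### 4.1. Setup

Since the hierarchy can repair wrong scores, we look for decisions in which it gives no help. Fix $n$ disjoint pairs of labels $\{t^+,t^-\}$, indexed by $t\in I$ and called *switches*. A *context* for $t$ is a set $U$, containing neither $t^+$ nor $t^-$, such that both $U\cup\{t^+\}$ and $U\cup\{t^-\}$ belong to $\mathcal Y$. Only the scores of $t^+$ and $t^-$ can distinguish these two multi-labels.

**Lemma 1.** *Suppose that every switch has a context, and that a pair $(P,D)$ with $m$ regressors is lossless on $\mathcal Y$. Then there are vectors $R_t\in\mathbb R^N$ with the following properties.*

*(a) Any two contexts $U,U'$ for $t$ satisfy $|R_t(U)-R_t(U')|<1$.*

*(b) The $n\times n$ matrix $K_{ts}=R_t(\{s^+\})-R_t(\{s^-\})$ has unit diagonal and rank at most $m$.*

*(c) If $\sum_{s\ne t}K_{ts}^2\le C$ for all $t$, then $m\ge n/(1+C)$.*

Part (c) is the classical trace bound for the rank (see Alon, 2003). Garg et al. (2026) also reduce their problem to the rank of a matrix with unit diagonal. Without a hierarchy, all small sets are available as contexts. Our task is to control a whole row of $K$ with the few contexts that a hierarchy permits.

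Both DAG constructions use the following tool. Let $\ell\ge1$ be a power of 4, and let $B_\ell$ be the complete binary tree with $\ell^2$ leaves. The *span* of a set of leaves is the union of their paths from the root. A set $S$ of leaves is *light* if $1\le|S|\le\ell$ and its span has at most $3\ell$ nodes.

**Lemma 2.** *There are at most $64^\ell$ light sets. For every vector $a$ of nonnegative leaf weights, some light set $S$ satisfies $a(S)\ge\|a\|_2/3$.*

The $\ell$ heaviest leaves would also capture a constant fraction of the norm. However, their span can have order $\ell\log\ell$ nodes, and there are $2^{\Theta(\ell\log\ell)}$ choices for them. Lemma 2 removes these logarithms, which is what makes our DAG bounds tight.

### 4.2. Results on Tree-Structured Labels

On a tree, the switches are pairs of leaves. We refer below to the range
$$k\ge3,\qquad k\log N\le L\le N^{1/3}.\tag{2}$$

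**Theorem 5.** *(a) On every tree with $W\ge2$ leaves, and for $k\ge4$, we have $m(\mathcal Y_{k,N})=\Omega(\min\{W,k^2\})$.*

*(b) In the range (2), the star with $N$ nodes has $m(\mathcal Y_{k,L})=\Omega(k^2\log N/\log k)$.*

Part (a) and Theorem 2 determine $m(\mathcal Y_{k,N})$ for each individual tree, up to a factor of $O(\log N)$. Part (b) is the argument of Garg et al. (2026), applied to $K$.

### 4.3. Results on DAG-Structured Labels

#### 4.3.1. DAG with the AND Property

The key is the identity
$$\mathbf 1_{U_1}+\mathbf 1_{U_2}-\mathbf 1_{U_1\cup U_2}=\mathbf 1_{U_1\cap U_2}.\tag{3}$$
In a DAG, the three sets on the left can have few tips even though the intersection has many. A linear map that behaves well on those three sets must also behave well on the intersection. We arrange for the intersections to test every direction in which a row of $K$ could be large.

**Lemma 3.** *For every $d\ge1$, there is a multiset $H$ of $O(d)$ vectors in $\{0,1\}^d$ with the following property. Let $f\in\mathbb R^d$ vanish on a set $J$ of at most one coordinate. Then*
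$$\frac1{|H|}\sum_{h\in H:\ h|_J=0}|\langle f,h\rangle|\ \ge\ \frac{\|f\|_2}{288}.$$

Fix positive integers $q,d$, and let $\ell$ be a power of 4. The hierarchy is built as follows.

1. *Switches.* An index in $I$ is a triple $(\beta,v,i)$. Here $\beta\in\{1,\dots,q^2\}$ is its *block*, $v$ is a leaf of $B_\ell$, and $i\in\{1,\dots,d\}$. Thus $n=q^2\ell^2d$. Both labels of each switch are children of the root.
2. *Patterns.* Choose a block $\beta$, a light set $S$, numbers $\sigma_v\in\{0,\pm1\}$ for $v\in S$, and $h\in H$. The resulting *pattern* $x\in\{0,\pm1\}^I$ has $x_{(\beta,v,i)}=\sigma_vh_i$ for $v\in S$, and is zero elsewhere. Let
$$A(x)=\{s^+:x_s=1\}\cup\{s^-:x_s=-1\}.$$
Note that $|A(x)|\le\ell d$, and that $-x$ is also a pattern.
3. *Combs.* For each pattern $x$, add two directed paths, each consisting of $|A(x)|$ new labels. On both paths, make the $j$th element of $A(x)$, in some fixed order, a parent of the $j$th label. These paths are the two *combs* of $x$.

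Every node has at most two parents. The last label of either comb implies all of $A(x)$, so the two combs are suited to (3).

**Theorem 6.** *This AND hierarchy has $O(q^2\ell d^2\,192^\ell)$ nodes, and*
$$m(\mathcal Y_{2q+1,\ 3q\ell d+2})=\Omega(q^2\ell^2d).$$
*The same lower bound holds if each nonempty comb is replaced by one label with parent set $A(x)$. The hierarchy then has depth two and $O(q^2d\,192^\ell)$ nodes.*

In particular, $q=\ell=1$ gives hierarchies of depth two with $m(\mathcal Y_{3,N})=\Omega(N)$.

#### 4.3.2. DAG with the OR Property

Under the OR property, a single path can visit many switches. For each node $v$ of $B_\ell$, create two labels $\mathrm{in}(v)$ and $\mathrm{out}(v)$. For each leaf $t$, add a switch with edges $\mathrm{in}(t)\to t^\pm\to\mathrm{out}(t)$. For each internal node $v$ with children $v'$ and $v''$, add the five edges
$$\mathrm{in}(v)\to\mathrm{in}(v'),\qquad \mathrm{in}(v)\to\mathrm{in}(v''),\qquad \mathrm{out}(v')\to\mathrm{in}(v''),$$
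$$\mathrm{out}(v')\to\mathrm{out}(v),\qquad \mathrm{out}(v'')\to\mathrm{out}(v).$$
This is the familiar Wheatstone bridge, applied recursively. A path through $v$ may visit either half or both. The root of the hierarchy is the in-label of the root of $B_\ell$. Every label has at most two parents and two children.

**Theorem 7.** *This OR hierarchy has $N=6\ell^2-2$ nodes, and $m(\mathcal Y_{1,10\ell})\ge\ell^2/10>N/60$.*

Hence, even paths with $O(\sqrt N)$ labels cannot be compressed by more than a constant factor.

### 4.4. Comparison of the Three Hierarchies

Choosing the parameters of these constructions gives the main result.

**Theorem 8.** *In the range (2), consider the maximum of $m(\mathcal Y_{k,L})$ over hierarchies with at most $N$ nodes and at most two parents per node.*

1. *Over trees, it lies between $\Omega(k^2\log N/\log k)$ and $O(k^2\log N)$.*
2. *Over AND hierarchies, it is $\Theta(kL\log N)$.*
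3. *Over OR hierarchies, it is $\Theta(L^2)$.*

*The last two statements also hold for $m_T$. All implied constants are absolute.*

With at most two parents per node, the excess of $y$ is at most $|y|$. Thus, when $L=c$ satisfies (2), the excess bound of Theorem 3 is also optimal up to a factor of $O(\log N)$.

## 5. Conclusion

In this paper, we determined how far hierarchical labels can be compressed when prediction consists of one linear map followed by a search for the best consistent multi-label. On a tree, the cost depends on the number of most specific labels and not on the total number of labels of an instance. Allowing a second parent makes the cost linear in this total under the AND property, and quadratic under the OR property. On DAGs in the range of Theorem 8, a random projection decoded by its transpose is worst-case optimal up to a constant.

These results concern exact recovery of every admissible multi-label. They do not rule out good average performance with fewer regressors on a particular data set. Two gaps remain on trees: the factor of $\log k$ inherited from the unstructured problem, and the additional factor of $\log N$ in our bound for $D=P^T$.

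## A. Proofs of the Upper Bounds

### A.1. Proof of Theorem 1

For a consistent $\psi$, let $E(\psi)$ contain the last label of $\psi$ in each chain that it meets. This set determines $\psi$. By telescoping,
$$P\psi=(0,\dots,0,\alpha)+\sum_{a\in E(\psi)}\tilde u_a.\tag{4}$$

Fix $y\in\mathcal Y$ and a non-root label $a$. Conditional on $u_a$, the quantity $\xi=\sum_{b\in E(y)\setminus\{a\}}\langle u_a,u_b\rangle$ is a sum of at most $rm'$ independent variables, each uniform on $\{\pm1/m'\}$. Hoeffding's inequality gives
$$\Pr(|\xi|\ge1/4)\le2e^{-m'/(32r)}\le\frac1{2N|\mathcal Y|}.$$
Hence, with probability at least $1/2$, we have $|\xi|<1/4$ for all pairs $(y,a)$. On this event,
$$\langle\tilde u_a,Py\rangle=\mathbf 1[a\in E(y)]+\xi-\frac12+\frac{|E(y)|}{8r}$$
is above $1/4$ for $a\in E(y)$, and below $-1/8$ otherwise.

Since $\|\tilde u_a\|_2<9/8$, replacing $Py$ by $\hat z$ changes this value by less than $1/8$. Thus $\langle\tilde u_a,\hat z\rangle$ is positive on $E(y)$ and negative elsewhere. By (4), the score of $\psi$ is a constant plus $\sum_{a\in E(\psi)}\langle\tilde u_a,\hat z\rangle$. It is uniquely maximized when $E(\psi)=E(y)$. ∎

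### A.2. Proof of Theorem 2

*Heavy paths.* Join each internal node to one child with a largest subtree. This divides the tree into $W$ downward paths, and deleting the root gives a chain partition. Whenever a path from the root enters a different one of these paths, the size of the current subtree at least halves.

A multi-label with at most $k$ tips is the union of the root paths to its tips. It therefore meets at most $k(1+\log N)$ chains, and $|\mathcal Y_{k,L}|\le N^k$. Theorem 1 gives $m_T=O(k^2\log^2N)$.

*The bound $2W$.* Give each chain $(a_1,\dots,a_j)$ its own coordinate plane, and choose distinct unit vectors $\gamma_0,\dots,\gamma_j$ in it. Let column $a_i$ be $\gamma_i-\gamma_{i-1}$, and let the root column be the sum of the vectors $\gamma_0$ of all chains. The vectors $P\psi$, for consistent $\psi$, are distinct and all have norm $\sqrt W$. By Cauchy–Schwarz, $\langle Py,P\psi\rangle$ is uniquely maximized at $\psi=y$.

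*General $D$.* By Hoeffding's inequality and a union bound, there are unit vectors $u_a$ in dimension $O(k^2\log N)$ with $|\langle u_a,u_b\rangle|\le1/(8k)$ for all distinct labels $a,b$. Let the root column of $P$ be $u_0$. For a label $a$ with parent $b$, let column $a$ be $u_a-u_b$.

Then $Py=\sum_ax_au_a$. Here $x_a=0$ outside $y$, and for $a\in y$, $x_a$ is one minus the number of children of $a$ in $y$. These coefficients are 1 at the tips, are nonpositive elsewhere, and sum to 1. Hence $\|x\|_1\le2k-1$ and $x_a\ge1-k$.

It follows that $g_a=\langle u_a,Py\rangle-1/2$ differs from $x_a-1/2$ by less than $1/4$. Thus $g_a>1/4$ at the tips, and $-k<g_a<0$ at all other labels. Number the labels so that parents precede children, and set
$$w_a=\Lambda^ag_a,\qquad\Lambda=4kN.$$
These scores are linear in the code once we append a row that outputs $y_0=1$.

Let $\psi\ne y$ be consistent. All labels in $\psi\setminus y$ have negative scores. If $y\setminus\psi$ is nonempty, let $a$ be its highest-numbered member. A child of $a$ in $y$ would also lie in $y\setminus\psi$, so $a$ is a tip. Therefore
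$$w(y\setminus\psi)>\Lambda^a/4-Nk\Lambda^{a-1}=0.$$
In all cases, $w(y)>w(\psi)$. ∎

### A.3. Proof of Theorem 3

An AND-consistent multi-label consists of its tips and their ancestors, so $|\mathcal Y_{k,L}|\le N^k$. Theorem 1, with single-label chains and $r=L$, gives the first bound.

For the second, keep one incoming edge of each non-root label. This gives a spanning tree in which every AND-consistent multi-label is a rooted subtree. The chains constructed from this tree in Section A.2 are therefore a chain partition for the DAG.

A tip of $y$ in the spanning tree is either a tip in the DAG, or the tail of a discarded edge whose head is in $y$. There are at most $c$ such edges. Hence $y$ meets at most $(k+c)(1+\log N)$ chains, and Theorem 1 applies with this value of $r$. ∎

### A.4. Proof of Theorem 4

Use Theorem 1 with single-label chains and $r=L$. In general, $|\mathcal Y_{k,L}|\le N^L$.

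Now suppose that each node has at most two parents. Every member of $y$ has a directed path within $y$ to a tip. We can thus describe $y$ by listing its tips and searching backwards from them in a fixed order. At each visited label, we record which of its parents belong to $y$. This gives $|\mathcal Y_{k,L}|\le N^k4^L$. ∎

## B. Proofs of the Lower Bounds

We use the following observation. If every collection of at most $q$ of the nonnegative numbers $g_1,\dots,g_j$ has sum at most $\gamma$, then
$$\sum_ig_i^2\le\gamma^2(1+j/q^2).\tag{5}$$
Indeed, the $q$ largest contribute at most $\gamma^2$, and each of the others is at most $\gamma/q$.

### B.1. Proof of Lemma 1

Let $\rho_t$ be row $t^+$ of $DP$ minus row $t^-$, and let $U$ be a context for $t$. The multi-labels $U\cup\{t^+\}$ and $U\cup\{t^-\}$ have equal size, and each beats the other under its own scores. Hence
$$\rho_t(U)+\rho_t(\{t^+\})>0>\rho_t(U)+\rho_t(\{t^-\}).$$
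So $\rho_t(U)$ lies in an open interval that does not depend on $U$, and whose length is $\Delta_t=\rho_t(\{t^+\})-\rho_t(\{t^-\})>0$. Setting $R_t=\rho_t/\Delta_t$ gives (a) and $K_{tt}=1$.

The matrix $K$ is obtained by multiplying $DP$ on the left and on the right, so its rank is at most $m$. Finally, the trace is at most the sum of the singular values. Under the hypothesis of (c),
$$n=\operatorname{tr}K\le\sqrt m\,\|K\|_F\le\sqrt{mn(1+C)}.\qquad∎$$

### B.2. Proof of Lemma 2

A span is determined by recording, in preorder, which children of each of its nodes are present. This takes at most $3\ell$ symbols from an alphabet of size four. The description remains decodable after padding to length $3\ell$, so there are at most $64^\ell$ light sets.

Let $\gamma$ be the largest weight of a light set, and sort the weights as $a_1\ge a_2\ge\cdots$. Fix $j\in\{1,2,4,\dots,\sqrt\ell\}$. At depth $\log(\ell/j^2)$, the tree splits into $\ell/j^2$ subtrees with $j^2\ell$ leaves each. One of these contains at least $\ell/j$ of the $\ell^2/j^3$ heaviest leaves. Let $S$ consist of exactly $\ell/j$ such leaves in this subtree.

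The span of $S$ contains:

- at most $\log\ell\le\ell/2$ nodes above the subtree;
- fewer than $2\ell/j$ nodes in levels $0,\dots,\log(\ell/j)$ of the subtree;
- at most $\ell/j$ nodes in each of the remaining $3\log j$ levels.

Since $(2+3\log j)/j\le5/2$ for every power of two, $S$ is light. Consequently,
$$a_{\ell^2/j^3}\le j\gamma/\ell.$$

For $j=\sqrt\ell$, the set $S$ consists of the $\sqrt\ell$ heaviest leaves, whose squared weights thus sum to at most $\gamma^2$. For $j<\sqrt\ell$, each weight with rank in $(\ell^2/(2j)^3,\ \ell^2/j^3]$ is at most $2j\gamma/\ell$. The squares of these weights sum to at most $4\gamma^2/j$. Summing over $j$ gives $\|a\|_2^2\le\gamma^2+8\gamma^2$. ∎

### B.3. Proof of Theorem 5

(a) Pair the leaves into $n=\lfloor W/2\rfloor$ switches, and put $q=\lfloor k/2\rfloor-1$. Fix a switch $t$ and a set $S$ of at most $q$ other switches. Let $U$ consist of all proper ancestors of the labels of these switches, including $t$, together with one label from each switch in $S$. Each of $U\cup\{t^\pm\}$ is a union of at most $2(q+1)\le k$ root paths. Hence $U$ is a context.

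Choose $s^+$ when $K_{ts}\ge0$ and $s^-$ otherwise, and compare this context with the one that makes all the opposite choices. Lemma 1(a) gives
$$\sum_{s\in S}|K_{ts}|<1.\tag{6}$$
By (5) and Lemma 1(c), $m\ge n/(2+n/q^2)\ge\min\{n,q^2\}/3$.

(b) In the star, we have $n=\lfloor(N-1)/2\rfloor\ge N/3$ switches. The only proper ancestor is the root, and $k+1\le L$. Thus (6) holds whenever $|S|\le k-1$. Each row of $K$ therefore has at most $k-2$ off-diagonal entries of magnitude at least $1/(k-1)$.

Join $s$ and $t$ if $K_{st}$ or $K_{ts}$ is such an entry. This graph has average degree at most $2(k-2)$. By Turán's theorem, it has an independent set of size $n'\ge N/(6k)$. By (2), $n'>k^2$ and $\log n'=\Omega(\log N)$.

The corresponding principal submatrix has all its off-diagonal magnitudes below some $\varepsilon\in[1/k,1/(k-1))$. We apply Theorem 9.3 of Alon (2003). It states that an $n'\times n'$ matrix with unit diagonal and off-diagonal magnitudes below $\varepsilon$, where $1/\sqrt{n'}<\varepsilon<1/2$, has rank $\Omega(\log n'/(\varepsilon^2\log(1/\varepsilon)))$. The claim follows. ∎

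### B.4. Proof of Lemma 3

We use the uniform convergence theorem of Vapnik & Chervonenkis (1971) for halfspaces (see also Anthony & Bartlett, 1999, Chapters 3–4). For each fixed $\varepsilon>0$, every distribution on $\mathbb R^d$ has a sample of size $O(d)$ in which the frequency of every halfspace is within $\varepsilon$ of its probability. Let $H$ be such a sample for the uniform distribution on $\{0,1\}^d$, with $\varepsilon=1/96$.

We may assume that $f\ne0$ and, after changing its sign, that $\sum_if_i\ge0$. For uniform $h$, the variable $Z=\sum_if_i(2h_i-1)$ is symmetric, with $\mathbb EZ^2=\|f\|_2^2$ and $\mathbb EZ^4\le3\|f\|_2^4$. The Paley–Zygmund inequality gives $\Pr(Z\ge\|f\|_2/\sqrt2)\ge1/24$.

Now $\langle f,h\rangle\ge Z/2$, and $Z$ is independent of $h|_J$. Hence the event
$$\{\langle f,h\rangle\ge\|f\|_2/3\ \text{ and }\ h|_J=0\}$$
has probability at least $1/48$. On the cube, this event is a halfspace: give the coordinate in $J$, if there is one, a sufficiently negative coefficient. Its frequency in $H$ is therefore at least $1/96$, which proves the lemma. ∎

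### B.5. Proof of Theorem 6

There are at most $q^2\,64^\ell\,3^\ell\,|H|=O(q^2d\,192^\ell)$ patterns. Each contributes at most $2\ell d$ labels, or at most two in the depth-two version. The root and the switches contribute $1+2q^2\ell^2d$. This gives the node counts. The rest of the proof applies to both versions.

The set $\{0\}$ is a context for every switch, so Lemma 1 applies. Fix $t$, and let $f\in\mathbb R^I$ be row $t$ of $K$ with its diagonal entry replaced by zero. For each block $\beta$, define
$$g_\beta=\max\{\langle f,x\rangle:\ x\text{ is a pattern of block }\beta,\ x_t=0\}.$$
The zero pattern shows that $g_\beta\ge0$.

*Step 1: the numbers $g_\beta$ are small.* Take patterns $x^1,\dots,x^j$ from $j\le q$ distinct blocks, all vanishing at $t$, and let $A=\bigcup_iA(x^i)$. Let $U_1$ consist of the root, the set $A$, and the first combs of these patterns. Define $U_2$ in the same way with the second combs, and put $U_3=U_1\cup U_2$.

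Adding $t^+$ or $t^-$ to any of these three sets gives an AND-consistent multi-label with at most $3q\ell d+2$ members. Its tips are the added label and the ends of at most $2q$ combs. Hence all three sets are contexts for $t$. By (3),
$$R_t(U_1)+R_t(U_2)-R_t(U_3)=R_t(\{0\})+R_t(A).$$

Repeat the construction with $-x^1,\dots,-x^j$, obtaining a set $A'$ and three more contexts. Subtract the two identities and apply Lemma 1(a) three times. This gives
$$\sum_{i=1}^j\langle f,x^i\rangle=R_t(A)-R_t(A')<3.$$
Thus any $q$ of the $q^2$ numbers $g_\beta$ sum to at most 3. By (5), $\sum_\beta g_\beta^2\le18$.

*Step 2: the numbers $g_\beta$ control $f$.* Let $f_\beta$ be the restriction of $f$ to block $\beta$, and let $f_{\beta,v}\in\mathbb R^d$ be its restriction to the indices $(\beta,v,\cdot)$. By Lemma 2, some light set $S$ satisfies
$$\sum_{v\in S}\|f_{\beta,v}\|_2\ge\|f_\beta\|_2/3.$$

For each $h\in H$, form a pattern from $\beta$, $S$ and $h$ by setting $\sigma_v=\operatorname{sign}\langle f_{\beta,v},h\rangle$. There is one exception: if $t=(\beta,v,i)$ and $h_i=1$, set $\sigma_v=0$. All these patterns vanish at $t$.

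Average their inner products with $f$ over $h\in H$, and apply Lemma 3 to each $v\in S$. Here we take $J=\{i\}$ if $t=(\beta,v,i)$, and $J=\emptyset$ otherwise. We obtain
$$g_\beta\ge\frac1{288}\sum_{v\in S}\|f_{\beta,v}\|_2\ge\frac{\|f_\beta\|_2}{864}.$$

The two steps give $\|f\|_2^2\le18\cdot864^2$ for every $t$. By Lemma 1(c), $m=\Omega(n)=\Omega(q^2\ell^2d)$. ∎

### B.6. Proof of Theorem 7

There are $2(2\ell^2-1)+2\ell^2=6\ell^2-2$ labels. The graph is acyclic, since we can recursively list $\mathrm{in}(v)$, the labels of the first half, those of the second half, and $\mathrm{out}(v)$.

Let $T$ be a nonempty set of leaves of $B_\ell$, and choose one label from each switch in $T$. Together with the labels $\mathrm{in}(v)$ and $\mathrm{out}(v)$ for $v$ in the span of $T$, these form a directed path from the root. This follows by induction on the height, since at each internal node the path can traverse exactly those halves that meet $T$. The path is an OR-consistent multi-label with one tip.

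Fix a switch $t$ and a light set $S$, and put $T=S\cup\{t\}$. Its span has at most $3\ell+2\log\ell\le4\ell$ nodes. The path thus has at most $8\ell+\ell+1\le10\ell$ labels. Deleting the chosen label of $t$ leaves a context for $t$, whichever labels are chosen from the other switches in $T$. Comparing opposite choices as in (6) gives
$$\sum_{s\in S\setminus\{t\}}|K_{ts}|<1.$$

This holds for every light $S$. Lemma 2, with $a_t=0$ and $a_s=|K_{ts}|$ otherwise, gives $\sum_{s\ne t}K_{ts}^2\le9$. By Lemma 1(c), $m\ge\ell^2/10$. ∎

### B.7. Proof of Theorem 8

The upper bounds are Theorems 2–4, where $kL\log N\le L^2$ by (2). The lower bound for trees is Theorem 5(b). For the other lower bounds, we may assume that $N$ exceeds any fixed constant. Otherwise $k$ and $L$ are bounded, and the star already needs one regressor.

For the AND property, let $\ell$ be the largest power of 4 not exceeding $(\log N)/32$, and set
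$$q=\Big\lfloor\frac{k-1}2\Big\rfloor\ge\frac k4,\qquad d=\Big\lfloor\frac L{4q\ell}\Big\rfloor.$$
By (2), $L/(4q\ell)\ge16$, so $d\ge L/(8q\ell)$. Also, $2q+1\le k$ and $3q\ell d+2\le L$. Since $192^\ell\le N^{1/4}$, the two-parent hierarchy of Theorem 6 has $O(L^2N^{1/4})=O(N^{11/12})$ nodes, which is at most $N$. It requires
$$\Omega(q^2\ell^2d)=\Omega(q\ell L)=\Omega(kL\log N)$$
regressors.

For the OR property, let $\ell$ be the largest power of 4 with $10\ell\le L$. The hierarchy of Theorem 7 has at most $L^2\le N$ nodes, and requires $\ell^2/10=\Omega(L^2)$ regressors. ∎
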